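\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}

\title{Public Information and Consumer Surplus\\ with General Values and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In which monopoly markets does every improvement in public information weakly benefit consumers? \citet{K} answered this question for affine values, constant marginal cost, and a smooth regular type distribution. We answer it for any continuous value that is strictly increasing in a bounded one-dimensional type, any atomless type distribution, and any continuous state-dependent cost. Consumers always benefit, under some consistent way of breaking ties between optimal posted prices, if and only if profit has a generalized virtual-value representation with a nonincreasing incidence function. No differentiability or concavity is assumed. When markups are positive, a weaker condition characterizes total surplus. The results yield explicit tests for a class of smooth markets and show which restrictions of the affine model are forced by the welfare property itself.
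\end{abstract}

\section{Introduction}

News about a product often changes the shape of demand. A snow report may matter little to beginners and a great deal to expert skiers, and it may also change the resort's cost of handling a crowd. A battery test affects drivers differently according to how far they travel. In each case the seller reads the same report as its customers and revises its price. Whether consumers gain from a better report depends on that revision.

\citet{S} showed that they can lose. \citet{K} found the exact condition under which they never do, for a model in which a type-$\theta$ consumer has value $a(\omega)\theta+b(\omega)$ in state $\omega$. The condition is $\varphi'+r\varphi''\ge0$ on the range of optimal cutoffs, where $\varphi$ is the virtual type and $r$ is the inverse hazard rate. That theorem also assumes constant marginal cost, a smooth regular type distribution, and an unprofitable lowest type. Affine values and linear cost reduce the problem to the curvature of one function of one variable. This reduction is unavailable when news bends the demand curve or marginal cost varies with output.

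This paper gives an exact condition without these assumptions. We retain posted prices and a bounded, atomless, one-dimensional type that ranks consumers in the same way in every state. Otherwise, values and costs need only be continuous. Theorem~\ref{thm:cs} states that consumer surplus is increasing in information, under some consistent tie-breaking rule, if and only if the market has a \emph{virtual representation} with nonincreasing incidence. In such a representation, profit is the integral of a generalized virtual value against a scale common to all states. The incidence is the consumers' gain from a marginal subsidy paid on that scale. Theorem~\ref{thm:ts} treats total surplus when price exceeds marginal cost at every optimum with trade, as it does whenever marginal cost is constant.

The characterization has three consequences. First, in smooth markets where each state has single-peaked profit and some consumers are excluded, it becomes one identity and one inequality in the primitives. Second, in the affine model with linear cost, regularity on the relevant range follows from monotonicity, unless one cutoff is always optimal. Third, monotonicity is restrictive. If the slope and intercept of affine values vary in two dimensions and cost is known, marginal cost must be constant over the relevant outputs. Examples show that neither a convex virtual value nor small output protects consumers outside the affine model with linear cost.

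The intuition begins with two beliefs that lead to the same cutoff. Pooling them changes nothing. Now tilt them in opposite directions, so that one cutoff rises and the other falls. If the consumers' gains and losses from these tilts differ to first order, one choice of direction makes disclosure harmful. Incidence must therefore depend only on the cutoff. Once it does, disclosure helps exactly when incidence is larger at lower cutoffs.

\paragraph{Related literature.}
We take the question, the timing, and the link between information and convexity (Lemma~\ref{lem:info}) from \citet{K}. Theorems~\ref{thm:cs} and~\ref{thm:ts} extend the two theorems of that paper. \citet{I} gives conditions on demand for full disclosure to be optimal when the uncertainty concerns the monopolist's cost.

The closest other result is due to \citet{FHS}, who characterize when finer market segmentation always raises or always lowers weighted surplus. With constant marginal cost and smooth, strictly concave revenues, they show that all demand curves must be spanned by two of them, and they give a test for that pair. Proposition~\ref{prop:rigid}(i) is the counterpart of their spanning condition, and Corollary~\ref{cor:smooth} follows them in using two extreme states. Their proof rests on the duality results of \citet{Ko} and \citet{KCW}, which assume smooth payoffs and a valid first-order approach. The supporting functions in Lemma~\ref{lem:suff} have the form of the dual constraint in those papers, and identity~\eqref{eq:span} below has the form of the optimality condition of \citet{KCW}. Our contribution relative to this work is to derive the first-order structure from monotonicity, without smoothness, single-peakedness, or interiority. We also allow general costs, under which spanning by two curves is no longer necessary (Example~\ref{ex:power}).

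The necessity proof uses two ideas from the theory of scoring rules: a continuous statistic with convex level sets is described by hyperplanes, and a score that elicits it is an integral of their normals \citep{O,LPS,SPWZ}. We prove the versions that we need. Making an objective concave or convex by a common normalization is also familiar from \citet{FF} and \citet{KCW}. Here the normalization is determined by consumer surplus. The relation between incidence and pass-through is developed by \citet{WF}.

The model is in Section~\ref{sec:model}, the characterization in Section~\ref{sec:results}, and three examples in Section~\ref{sec:examples}. The appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Consumers and the Market State}

A monopolist faces a unit mass of consumers with unit demand. Types $\theta\in[0,\bar\theta]$ have a continuous distribution function $F$, with $F(0)=0$ and $F(\theta)<1$ for $\theta<\bar\theta$. The distribution may have gaps and need not have a density. Write $Q=1-F$.

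The state $\omega$ is independent of types and belongs to a compact metric space $\Omega$. The set of beliefs $\Delta(\Omega)$ carries the weak topology, and the prior $\mu_0$ has full support. Utility is quasilinear, with an outside option of zero. The value $v(\theta,\omega)$ is jointly continuous and strictly increasing in $\theta$. The cost $C(q,\omega)$ of output $q\in[0,1]$ is jointly continuous.

Replacing $\omega$ by a measure denotes integration. For example, $v(\theta,\mu)=\int v(\theta,\omega)\,\mu(\mathrm d\omega)$.

\subsection{Information}

An \emph{information policy} is a Markov kernel from states to public messages. One policy is \emph{more informative} than another if the second is a garbling of the first \citep{B}. Once a policy is fixed, events unfold as follows.
\begin{enumerate}[label=(\arabic*)]
\item The state and the message are drawn, and everyone forms the same posterior $\mu$.
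\item The monopolist posts a price to maximize expected profit.
\item Consumers whose expected value $v(\theta,\mu)$ is at least the price buy.
\end{enumerate}
Posted pricing is an assumption. In this generality it need not be the optimal mechanism.

\subsection{Pricing and Surplus}

Choosing a price amounts to choosing a \emph{cutoff} $x\in[0,\bar\theta]$ and charging $v(x,\mu)$. Expected profit and consumer surplus are then $\Pi(x,\mu)$ and $U(x,\mu)$, where
\begin{equation}\label{eq:payoffs}
\begin{aligned}
\Pi(x,\omega)&=Q(x)v(x,\omega)-C(Q(x),\omega),\\
U(x,\omega)&=\int_x^{\bar\theta}[v(\theta,\omega)-v(x,\omega)]\dd F(\theta)
=\int_x^{\bar\theta}Q(z)\,v(\mathrm dz,\omega).
\end{aligned}
\end{equation}
The last expression is a Stieltjes integral. Both functions are continuous, and $U$ is strictly decreasing in $x$. Total surplus is $U+\Pi$.

Several cutoffs may be optimal. A \emph{pricing rule} is a Borel selection $x(\mu)$ of optimal cutoffs that breaks ties \emph{consistently}: if $x(\mu)$ is optimal at $\nu$ and $x(\nu)$ is optimal at $\mu$, then $x(\mu)=x(\nu)$. Always charging the lowest optimal price is one such rule, and always charging the highest is another.

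The next definition generalizes the formula of \citet{M} for profit as an integral of virtual values. It is stated state by state and involves neither beliefs nor the prior.

\begin{definition}[Virtual representation]\label{def:rep}
A \emph{virtual representation} consists of
\begin{itemize}
\item an interval $[x_L,x_H]\subseteq[0,\bar\theta]$, possibly a single point;
\item a continuous, strictly increasing \emph{scale} $G:[x_L,x_H]\to\mathbb R$;
\item a Borel \emph{incidence} $y:(x_L,x_H)\to(0,\infty)$, bounded away from zero on $(x_L,x]$ for each $x<x_H$;
\item a continuous function $k:\Omega\to[0,\infty)$.
\end{itemize}
With the \emph{generalized virtual value} defined by
\begin{equation}\label{eq:psi}
\psi(\theta,\omega)=\int_{x_L}^{\theta}\frac{Q(z)}{y(z)}\,v(\mathrm dz,\omega)-k(\omega),
\qquad \theta\in[x_L,x_H),
\end{equation}
these objects must satisfy two conditions.
\begin{enumerate}[label=(R\arabic*)]
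\item For all $x\in[x_L,x_H)$ and all $\omega$,
\[
\Pi(x_L,\omega)-\Pi(x,\omega)=\int_{x_L}^x\psi(\theta,\omega)\dd G(\theta).
\]
\item For each $z\in[0,\bar\theta]$, some $x\in[x_L,x_H]$ satisfies $\Pi(x,\omega)\ge\Pi(z,\omega)$ for all $\omega$.
\end{enumerate}
\end{definition}

The force of (R1) is that the same $G$ and $y$ serve every state. Condition (R2) says that cutoffs outside the interval are dominated. The sign of $k$ ensures that the first-order condition holds with equality whenever $x_L<x_H$ and $x_L$ is chosen.

\begin{lemma}[Monopoly cutoff]\label{lem:cutoff}
Let $([x_L,x_H],G,y,k)$ be as in Definition~\ref{def:rep}, with only \textup{(R1)} imposed. At every belief $\mu$, profit on $[x_L,x_H]$ is a strictly concave function of $G(x)$. Its maximizer on this interval is the zero of $\psi(\cdot,\mu)$ if there is one, and $x_H$ otherwise. The maximizer is continuous in $\mu$. Condition \textup{(R2)} holds if and only if the interval contains an optimal cutoff for every belief, and in that case the maximizer is a pricing rule.
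\end{lemma}

\section{Results}\label{sec:results}

We call a surplus measure \emph{increasing in information} if there is a pricing rule under which its expectation never falls when the policy becomes more informative. When optimal cutoffs are unique, there is only one rule and this is the definition of \citet{K}. Producer surplus always has this property, since it is the value of a decision problem. Our main result concerns consumers.

\begin{theorem}[Consumer surplus]\label{thm:cs}
Consumer surplus is increasing in information if and only if the market has a virtual representation in which $y$ is nonincreasing.
\end{theorem}

When the condition holds, the rule in Lemma~\ref{lem:cutoff} delivers monotonicity. When it fails, every pricing rule admits an improvement in information that strictly hurts consumers.

To interpret $y$, suppose that the monopolist receives the subsidy $\varepsilon[G(x_H)-G(x)]$. This adds $\varepsilon$ to $\psi$ and lowers an interior cutoff. By \eqref{eq:payoffs} and~\eqref{eq:psi}, $\mathrm dU=-y\dd\psi$, so consumers gain approximately $\varepsilon y(x)$ wherever $y$ is continuous. Theorem~\ref{thm:cs} asks for a scale on which this gain depends only on the cutoff and is weakly larger at lower cutoffs.

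For total surplus we add one assumption. \emph{Markups are positive} if $C_q$ exists and is continuous on $[0,1]\times\Omega$, and $v(x,\mu)>C_q(Q(x),\mu)$ whenever $x<\bar\theta$ is optimal at $\mu$. This is automatic if $C(q,\omega)=c(\omega)q$. Indeed, a negative margin is then worse than no trade, and a zero margin is worse than a slightly higher cutoff.

\begin{theorem}[Total surplus]\label{thm:ts}
Suppose markups are positive. Total surplus is increasing in information if and only if the market has a virtual representation in which $y-G$ is nonincreasing.
\end{theorem}

In the model of \citet{K}, where $r=Q/f$ and $\varphi(\theta)=\theta-r(\theta)$, a representation on the range of optimal cutoffs is
\[
G=F,\qquad \psi=a\varphi+b-c,\qquad y=Q/\varphi'.
\]
Thus $y$ is output times the pass-through rate, and $y'=-f(\varphi'+r\varphi'')/(\varphi')^2$.

The representation can be computed in many other markets. Call a market \emph{smooth} if the following conditions hold. The density $f$ is positive and twice continuously differentiable on $(0,\bar\theta)$. The functions $v$ and $C$ have three jointly continuous derivatives in their first arguments on $(0,\bar\theta)\times\Omega$ and $(0,1)\times\Omega$, respectively. Finally, $v_\theta>0$ there, and $C_q$ is continuous on $[0,1]\times\Omega$. In a smooth market $\Pi_x=-fN$, where
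\[
N(\theta,\omega)=v(\theta,\omega)-r(\theta)v_\theta(\theta,\omega)-C_q(Q(\theta),\omega).
\]

\begin{corollary}[Explicit test]\label{cor:smooth}
Suppose the market is smooth and that, for each $\omega$, there is $x^*(\omega)\in(0,\bar\theta]$ with $N(\cdot,\omega)<0$ on $(0,x^*(\omega))$ and $N(\cdot,\omega)>0$ on $(x^*(\omega),\bar\theta)$. Let $x^*$ attain its minimum $\underline x$ at $\omega_1$ and its maximum $\overline x$ at $\omega_2$. For $\theta\in(\underline x,\overline x)$, let $(\kappa(\theta),\xi(\theta))$ be the unique solution of
\begin{equation}\label{eq:span}
N_\theta(\theta,\omega)=\kappa(\theta)v_\theta(\theta,\omega)+\xi(\theta)N(\theta,\omega)
\end{equation}
for $\omega\in\{\omega_1,\omega_2\}$. Consumer surplus ($\lambda=0$) or total surplus ($\lambda=1$) is increasing in information if and only if, throughout $(\underline x,\overline x)$, identity~\eqref{eq:span} holds in every state, $\kappa>0$, and
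\begin{equation}\label{eq:test}
\kappa+\lambda\kappa^2+r(\kappa'-\xi\kappa)\ge0.
\end{equation}
\end{corollary}

At an interior optimum $N(x,\mu)=0$, so \eqref{eq:span} implies that the pass-through rate $v_\theta/N_\theta$ equals $1/\kappa(x)$ at every belief inducing $x$. The identity can fail only if there are at least three states. With affine values and constant marginal cost it always holds, with $\kappa=\varphi'$ and $\xi=0$, and \eqref{eq:test} gives both theorems of \citet{K}. With $v=\theta+\omega$ and a known nonlinear cost, it holds with $\kappa=\varphi'+fC''(Q)$ and $\xi=0$.

We next return to the affine model and allow any distribution $F$ from Section~\ref{sec:model}.

\begin{corollary}[Regularity is necessary]\label{cor:affine}
Let $v=a(\omega)\theta+b(\omega)$ and $C=cq$, put $\tau=(c-b)/a$, and suppose that no cutoff is optimal in every state. Consumer surplus is increasing in information if and only if some interval $[x_L,x_H]$ contains an optimal cutoff for every belief and satisfies the following conditions:
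\begin{enumerate}[label=\textup{(\roman*)}]
\item $F$ has a positive continuous density on $[x_L,x_H)$;
\item on $[x_L,x_H)$, $\varphi(\theta)$ is a strictly decreasing convex function of $\int_\theta^{\bar\theta}Q(z)\dd z$;
\item $\varphi(x_L)\le\min_\omega\tau(\omega)$.
\end{enumerate}
\end{corollary}

In particular, monotonicity forces a density to exist and the virtual type to be strictly increasing on the relevant range. Our last result asks how far the other assumptions of the affine model can be relaxed.

\begin{proposition}[Restrictions on values and costs]\label{prop:rigid}
Suppose that consumer surplus is increasing in information, or that markups are positive and total surplus is increasing in information. Let $[x_L,x_H]$ be the interval of a virtual representation.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $C(q,\omega)=c(\omega)q$, the margins $v(\cdot,\omega)-c(\omega)$, restricted to $[x_L,x_H]$, span a space of dimension at most two.
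\item If $v=a(\omega)\theta+b(\omega)$, the points $(a(\omega),b(\omega))$ are not collinear, and cost does not depend on the state, then $C$ is affine on $[Q(x_H),Q(x_L)]$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{sec:examples}

In all three examples, types are uniform on $[0,1]$.

\begin{example}[News that bends demand]\label{ex:bend}
Let $C=0$, $v(\theta,\omega)=\theta+\omega\theta^2$, and $\Omega=\{\omega_1,\omega_2\}$ with $0\le\omega_1<\omega_2$. Consumer surplus is increasing in information if and only if $\omega_1\ge\omega_C\approx3.02$. For total surplus, the condition is $\omega_1\ge\omega_T\approx0.38$. Yet at every belief, the distribution of willingness to pay has a convex virtual value. That property is sufficient in the affine model, but not when the state changes the shape of demand.
\end{example}

\begin{example}[Linear demand and quadratic cost]\label{ex:quad}
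Let $C=q^2$ and $0<\delta<1/22$. In two equally likely states, inverse demand is $88\delta-q$ and $152\delta-3q$. Relative to no disclosure, full disclosure lowers consumer surplus by $33\delta^2/4$ and total surplus by $9\delta^2/4$. Output is at most $22\delta$ at every belief. That the cost side can make information harmful goes back to \citet{S}. The example shows that the small-output guarantee of \citet{K} does not extend to convex cost.
\end{example}

\begin{example}[Infinitely many independent demand curves]\label{ex:power}
Let $\Omega=[2,3]$, $v(\theta,\omega)=\theta^\omega$, $C(0,\omega)=0$, and
\[
C_q(q,\omega)=1-(1-q)^\omega-\omega q(1-q)^{\omega-1}.
\]
Cost is increasing and convex, and both consumer and total surplus are increasing in information. The value curves are linearly independent on every nondegenerate interval. Hence no bound on the dimension of demand is necessary when costs are general.
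\end{example}

\section{Conclusion}

For a monopolist that posts a price to consumers with ordered, atomless types, we have characterized when public information always helps those consumers. The market must have a virtual representation with nonincreasing incidence. The inequality of \citet{K} is this monotonicity requirement in a model where the representation comes for free. In general the representation is a substantive restriction that ties demand to cost across states.

The proof of Theorem~\ref{thm:cs} uses only that $\Pi$ and $U$ are continuous and that $U$ is strictly decreasing in a choice from a compact interval. With $Q(z)v(\mathrm dz,\omega)$ replaced by $-U(\mathrm dz,\omega)$ in \eqref{eq:psi}, it therefore also covers market segmentation with nonconcave revenues, provided demands are continuous and positive below a common choke price. It does not cover news that changes the ranking of consumers.

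\appendix
\section{Proofs}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theHlemma}{A.\arabic{lemma}}

\subsection{Preliminaries}

Fix $\lambda\in\{0,1\}$ and put $W=U+\lambda\Pi$. Given a pricing rule, let $V(\mu)=W(x(\mu),\mu)$. We use Lemma~\ref{lem:cutoff} freely, as its proof in the next subsection does not depend on this one.

Let $\cE$ be the Banach space of continuous functions on $\Omega$, and let $M\subset\cE$ be the open cone of strictly positive functions. We identify a continuous function $\gamma$ on $\Omega$ with the functional $g\mapsto\int\gamma g\dd\mu_0$ in $\cE^*$. By full support, the functional determines $\gamma$, and it is nonnegative on $M$ only if $\gamma\ge0$. Write $\Pi_t,U_t,W_t$ for the functionals given by $\Pi(t,\cdot),U(t,\cdot),W(t,\cdot)$. They are norm-continuous in $t$. For $m\in M$, let $x(m)$ be the cutoff chosen at the belief proportional to $m\mu_0$, and put
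\[
V(m)=W_{x(m)}(m),\qquad Z_t=\{m\in M:x(m)=t\}.
\]
Thus $V$ is positively homogeneous on $M$.

We use two facts about Stieltjes integrals. If $\alpha$ and $\beta$ have bounded variation and $\alpha$ is continuous, the increment of $\alpha\beta$ is $\int\alpha\dd\beta+\int\beta\dd\alpha$. Here the first term is a Riemann--Stieltjes integral and the second is an integral against the atomless measure $\mathrm d\alpha$. Also, continuous functions of bounded variation obey the usual product and chain rules.

\begin{lemma}[Information and convexity]\label{lem:info}
If $V$ is continuous and convex on $\Delta(\Omega)$, its expectation never falls with more information. If its expectation never falls with more information, $V$ is convex on $M$.
\end{lemma}

\begin{proof}
The argument is that of \citet{K}. The first claim is Jensen's inequality, since a garbled posterior is a conditional expectation of the original one. For the second, take $m_1,m_2\in M$ and $\varepsilon>0$ with $\varepsilon(m_1+m_2)\le1$. Send message $i$ with probability $\varepsilon m_i(\omega)$ and a third message otherwise. Message $i$ contributes $\varepsilon V(m_i)$ to the expectation. Merging the first two messages is a garbling, so $V(m_1+m_2)\le V(m_1)+V(m_2)$. Homogeneity gives convexity.
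\end{proof}

\begin{lemma}[Sufficiency]\label{lem:suff}
Suppose there is a virtual representation with $y-\lambda G$ nonincreasing. Under the rule in Lemma~\ref{lem:cutoff}, $V$ is continuous and convex on $\Delta(\Omega)$.
\end{lemma}

\begin{proof}
Continuity follows from that of the rule. If $x_L=x_H$, then $V$ is affine. Otherwise, for $x\in(x_L,x_H)$ define
\[
L(x,\mu)=W(x,\mu)+y(x)\psi(x,\mu),
\]
which is affine in $\mu$. We have $\mathrm dW=-y\dd\psi-\lambda\psi\dd G$, and $y$ has locally bounded variation. Integration by parts gives
\[
L(x',\mu)-L(x,\mu)=\int_x^{x'}\psi(\theta,\mu)\dd(y-\lambda G)(\theta).
\]
Hence $L(\cdot,\mu)$ is nondecreasing below $x(\mu)$ and nonincreasing above it. There are three cases.

If $x(\mu)$ is interior, then $\sup_xL(x,\mu)=L(x(\mu),\mu)=V(\mu)$.

If $x(\mu)=x_L$, then $k(\mu)=0$ and
\[
y(x)\psi(x,\mu)=-\int_{x_L}^x\frac{y(x)}{y(z)}\,U(\mathrm dz,\mu).
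\]
The ratio is at most $1+\lambda[G(x)-G(z)]/y(z)$, which is bounded near $x_L$. So the integral vanishes as $x\downarrow x_L$, and again $\sup_xL(x,\mu)=V(\mu)$.

If $x(\mu)=x_H$, then $\psi(\cdot,\mu)<0$, so $\sup_xL(x,\mu)=\lim_{x\uparrow x_H}L(x,\mu)\le W(x_H,\mu)=V(\mu)$.

At every belief $W(x_H,\mu)\le V(\mu)$, because $x(\mu)\le x_H$ and $x(\mu)$ maximizes profit. Therefore $V=\max\{W(x_H,\cdot),\sup_xL(x,\cdot)\}$, which is convex.
\end{proof}

For the rest of this subsection, fix a pricing rule under which $V$ is convex on $M$. If $\lambda=1$, assume also that markups are positive. Since $V$ is convex and locally bounded on an open subset of a Banach space, it is continuous and has a subgradient at every point. Put $x_L=\inf_Mx$, $x_H=\sup_Mx$, and $J=(x_L,x_H)$. Sets such as $\{x<t\}$ are understood as subsets of $M$.

\begin{lemma}[No jumps and no bunching]\label{lem:nojump}
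The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The cutoff is continuous on $M$ and monotone along every segment. In particular, $Z_t\ne\emptyset$ for $t\in J$.
\item For each $t\in[x_L,x_H)$, there is $m^t\in M$ with $t<x(m^t)<x_H$ and $V(m^t)<W_t(m^t)$.
\item For each $t\in[x_L,x_H)$, the set $Z_t$ has empty interior.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $U_{x(m)}(m)=V(m)-\lambda\max_t\Pi_t(m)$ is continuous. If $m_j\to m$ and $x(m_j)\to t$, it follows that $U_t(m)=U_{x(m)}(m)$. Strict monotonicity of $U$ gives $t=x(m)$, which proves continuity.

Next, let $m_1,m_2\in Z_t$, and let $m$ lie strictly between them. Then $t$ is optimal at $m$, and any cutoff optimal at $m$ is optimal at both $m_1$ and $m_2$. Consistency gives $x(m)=t$, so $Z_t$ is convex. A continuous function on a segment whose level sets are intervals is monotone.

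(ii) If $\lambda=0$, any $m$ with $t<x(m)<x_H$ works. Let $\lambda=1$ and fix $\hat x\in(t,x_H)$. The pairs $(x,\mu)$ with $x\le\hat x$ and $x$ optimal at $\mu$ form a compact set on which the markup is positive. By uniform continuity, there is $\delta>0$ such that $v(\theta,\mu)>C_q(Q(\theta),\mu)$ for all these pairs and all $|\theta-x|\le\delta$. Choose $t'\in(t,\min\{t+\delta,\hat x\})$ and $m^t\in Z_{t'}$, with associated belief $\mu$. Then
\[
W(t,\mu)-W(t',\mu)=\int_t^{t'}[v(\theta,\mu)-C_q(Q(\theta),\mu)]\dd F(\theta),
\]
and the integrand is positive. Moreover $F(t')>F(t)$. Otherwise a cutoff in $(t,t')$ would sell the same positive output as $t'$ at a lower price and would never be chosen, contrary to (i).

(iii) If $Z_t$ had an interior point, the convex function $V-W_t$ would vanish on an open set. It would then be nonnegative on $M$, contrary to (ii).
\end{proof}

\begin{lemma}[Supporting functionals]\label{lem:support}
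For each $t\in J$, there is $h_t\in\cE^*$ such that $L_t=W_t+h_t$ satisfies $L_t\le V$ on $M$, with equality on $Z_t$. For $m\in M$, the sign of $h_t(m)$ is the sign of $t-x(m)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nojump}(i), $\{x<t\}$ and $\{x>t\}$ are disjoint nonempty open convex cones. Some $n\in\cE^*$ is therefore positive on the first and negative on the second. The set $M\cap\ker n$ is nonempty and contained in $Z_t$. If the convex set $Z_t$ also contained a point outside $\ker n$, it would have nonempty interior. Hence $Z_t=M\cap\ker n$.

Let $L_t$ be a subgradient of $V$ at some $m_0\in Z_t$. Homogeneity gives $L_t(m_0)=V(m_0)$ and $L_t\le V$. The functional $h_t=L_t-W_t$ is nonpositive on $Z_t$, which is open in $\ker n$, and it vanishes at $m_0$. So it vanishes on $\ker n$ and is a multiple of $n$. The multiple is positive, because $n(m^t)<0$ and $h_t(m^t)\le V(m^t)-W_t(m^t)<0$.
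\end{proof}

The next lemma is a derivative-free form of Osband's principle.

\begin{lemma}[Integration]\label{lem:osband}
Fix $e\in M$ with $x(e)\in J$. For $t\in J_e=(x(e),x_H)$, put $n_t=h_t/h_t(e)$. For each $g\in\cE$, the function $t\mapsto n_t(g)$ is continuous on $J_e$.

Suppose further that $(R_t)_{t\in J}\subset\cE^*$ satisfies $R_t(m)\ge R_s(m)$ for all $s,t\in J$ and $m\in Z_t$. Then $R_t(e)$ is nonincreasing on $J_e$, and for $t<t'$ in $J_e$,
\[
R_{t'}(g)-R_t(g)=\int_t^{t'}n_s(g)\dd R_s(e).
\]
\end{lemma}

\begin{proof}
For $s\le s'$ in $J_e$, say that $D\in\cE^*$ \emph{separates} $[s,s']$ if $D\ge0$ on $\{x<s\}$ and $D\le0$ on $\{x>s'\}$. This implies $D(e)\ge0$. Clearly $n_s$ separates $[s,s]$.

For $s<s'$, the functional $D=R_s-R_{s'}$ separates $[s,s']$. Indeed, $D\ge0$ on $Z_s$ and $D\le0$ on $Z_{s'}$. If $x(m)>s'$, the segment from a point of $Z_s$ to $m$ meets $Z_{s'}$ strictly between its ends, so linearity gives $D(m)\le0$. The case $x(m)<s$ is symmetric.

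Fix $t_0\in J_e$. We claim that, for every $g\in\cE$ and $\varepsilon>0$, there is a neighborhood $I$ of $t_0$ such that
\begin{equation}\label{eq:local}
|D(g)-n_{t_0}(g)D(e)|\le\varepsilon D(e)
\end{equation}
whenever $D$ separates an interval contained in $I$. The functions $g$ for which this holds for all $\varepsilon$ form a linear subspace containing $e$. Let $g\in Z_{t_0}$, and take $\varepsilon$ small enough that $g\pm\varepsilon e\in M$. Since $n_{t_0}(g\pm\varepsilon e)=\pm\varepsilon$, the interval $I=(x(g+\varepsilon e),x(g-\varepsilon e))$ contains $t_0$. If $D$ separates an interval in $I$, then $D(g+\varepsilon e)\ge0\ge D(g-\varepsilon e)$, which is \eqref{eq:local}. As $e$ and $Z_{t_0}$ span $\cE$, the claim follows.

Taking $D=n_s$ in \eqref{eq:local} proves continuity. Now fix $g$ and $\varepsilon$, and cover $[t,t']$ by finitely many such neighborhoods. Each cell $[s,s']$ of a sufficiently fine partition lies in one of them. Applying \eqref{eq:local} to $n_s$ and to $D=R_s-R_{s'}$ gives $|D(g)-n_s(g)D(e)|\le2\varepsilon D(e)$. Summing over cells, the Riemann--Stieltjes sum differs from $R_{t'}(g)-R_t(g)$ by at most $2\varepsilon[R_t(e)-R_{t'}(e)]$. Let the mesh and then $\varepsilon$ tend to zero.
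\end{proof}

\begin{lemma}[Scale and incidence]\label{lem:scale}
Suppose $J\neq\emptyset$. There are a function $y:J\to(0,\infty)$, locally bounded away from zero, and a continuous nondecreasing $G:J\to\mathbb R$ such that $y-\lambda G$ is nonincreasing and $\psi_t=h_t/y(t)$ satisfies
\begin{equation}\label{eq:system}
\psi_{t'}(g)-\psi_t(g)=-\int_t^{t'}\frac{\mathrm dU_s(g)}{y(s)},
\qquad
\Pi_{t'}(g)-\Pi_t(g)=-\int_t^{t'}\psi_s(g)\dd G(s)
\end{equation}
for all $g\in\cE$ and all $t<t'$ in $J$.
\end{lemma}

\begin{proof}
Fix $t_0\in J$ and $e\in M$ with $x_L<x(e)<t_0$. On $J_e$ define
\[
u(t)=U_t(e),\qquad p(t)=\Pi_t(e),\qquad \eta(t)=h_t(e)>0,\qquad \ell=u+\lambda p+\eta .
\]
Lemma~\ref{lem:osband} applies to $R=\Pi$ by optimality and to $R=L$ by Lemma~\ref{lem:support}. So $p$ and $\ell$ are nonincreasing, and $\eta$ has locally bounded variation. It is also locally bounded away from zero. To see this, fix $t\in J_e$ and note that
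\[
\eta(s)\,n_s(m^t)=h_s(m^t)\le V(m^t)-W_s(m^t).
\]
For $s$ near $t$, the right side is below a negative constant and $n_s(m^t)$ is bounded.

Evaluate all functionals at a fixed $g$, which we suppress. Lemma~\ref{lem:osband} gives $\mathrm d\Pi=n\dd p$ and $L_{t'}-L_t=\int_t^{t'}n\dd\ell$. Since $h=L-U-\lambda\Pi$,
\[
h_{t'}-h_t=\int_t^{t'}n\dd(u+\eta)-(U_{t'}-U_t).
\]
The function $U_t(g)$ is a difference of monotone functions. Hence $h$, and with it the continuous function $n=h/\eta$, has locally bounded variation. Integrating $h=\eta n$ by parts and cancelling $\int n\dd\eta$ gives an equality of atomless measures,
\begin{equation}\label{eq:dn}
\eta\dd n=n\dd u-\mathrm dU .
\end{equation}
Define
\[
w(t)=\eta(t_0)\exp\Bigl(-\int_{t_0}^t\frac{\mathrm du}{\eta}\Bigr),
\qquad y=\frac{\eta}{w},
\qquad G(t)=-\int_{t_0}^t\frac{\mathrm dp}{w}.
\]
Then $G$ is continuous and nondecreasing, and $\psi=h/y=wn$. By \eqref{eq:dn},
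\[
\mathrm d\psi=w\dd n-\frac{wn}{\eta}\dd u=-\frac{\mathrm dU}{y},
\qquad
\mathrm d\Pi=n\dd p=-\psi\dd G .
\]
Since $\eta\dd(1/w)=\mathrm du/w$, integration by parts shows that the increment of $y-\lambda G$ over $[t,t']$ is $\int_t^{t'}w^{-1}\dd\ell\le0$. This proves the lemma on $J_e$, with $y(t_0)=1$ and $G(t_0)=0$.

These normalizations determine the pair on $J_e$. Indeed, let $(\tilde y,\tilde G)$ be another such pair and take $g=e$ in \eqref{eq:system}. The positive function $\tilde w=\eta/\tilde y$ is continuous and satisfies $\mathrm d\log\tilde w=-\mathrm du/\eta$, so $\tilde w=w$. Then $\mathrm d\tilde G=-\mathrm dp/w$. The pairs built from different choices of $e$ therefore agree where both are defined. Letting $x(e)\downarrow x_L$ defines them on all of $J$.
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
The market has a virtual representation on $[x_L,x_H]$ with $y-\lambda G$ nonincreasing.
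\end{lemma}

\begin{proof}
If $x_L=x_H$, then (R1) is vacuous and only Step~4 is needed. Otherwise, take $y$, $G$, and $\psi$ from Lemma~\ref{lem:scale}. For $m\in M$, the function $\psi_t(m)$ is strictly increasing in $t$ and has the sign of $t-x(m)$. Let $m^*=m^{x_L}$, so that $x(m^*)\in J$.

\emph{Step 1: the scale.} If $G(t)=G(t')$ with $t,t'\in J$, then $\Pi_t=\Pi_{t'}$ by \eqref{eq:system}. Both cutoffs are chosen at some belief, so consistency gives $t=t'$. Thus $G$ is strictly increasing. Near either end of $J$, $\psi_t(m^*)$ has constant sign and is bounded away from zero. Since $\Pi_t(m^*)$ is bounded, \eqref{eq:system} shows that $G$ is bounded. Extend it continuously to $[x_L,x_H]$, and add a constant so that $G(x_L)=0$.

\emph{Step 2: the incidence.} For $t\in(x_L,x(m^*))$,
\[
y(t)|\psi_t(m^*)|=-h_t(m^*)\ge W_t(m^*)-V(m^*),
\]
and the right side has a positive limit as $t\downarrow x_L$. In contrast,
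\[
G(t)|\psi_t(m^*)|\le\int_{x_L}^t|\psi_s(m^*)|\dd G(s)=\Pi_t(m^*)-\Pi_{x_L}(m^*)\longrightarrow0 .
\]
So $y(t_1)>G(t_1)$ for some $t_1\in J$. For $t\le t_1$ we obtain $y(t)\ge y(t_1)-\lambda G(t_1)>0$. Hence $y$ is bounded away from zero on $(x_L,x]$ for each $x<x_H$.

\emph{Step 3: condition \textup{(R1)}.} For $t\in J$, let
\[
\Phi(t,\omega)=-\int_{x_L}^t\frac{U(\mathrm dz,\omega)}{y(z)},
\]
which is the integral in \eqref{eq:psi}. The function $1/y$ is bounded on $(x_L,t]$ and has at most countably many discontinuities. The measures $-U(\mathrm dz,\omega)$ are atomless and weakly continuous in $\omega$. So $\Phi(t,\cdot)$ is continuous and defines a functional $\Phi_t$. By \eqref{eq:system} and Fubini's theorem, $k=\Phi_t-\psi_t\in\cE^*$ does not depend on $t$, and
\[
\Pi_{x_L}-\Pi_t=\int_{x_L}^t\Phi_s\dd G(s)-G(t)\,k .
\]
The left side and the integral are given by continuous functions of $\omega$, and $G(t)>0$. Therefore $k$ is also given by a continuous function, and the identity holds in every state. This is (R1).

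If $x(m)>x_L$, choosing $t\in(x_L,x(m))$ gives $k(m)=\Phi_t(m)-\psi_t(m)>0$. Such $m$ are dense in $M$ by Lemma~\ref{lem:nojump}(iii). Thus $k(\omega)\ge0$ for all $\omega$.

\emph{Step 4: condition \textup{(R2)}.} At beliefs with a density in $M$, maximal profit over $[x_L,x_H]$ equals maximal profit over $[0,\bar\theta]$. These beliefs are dense in $\Delta(\Omega)$: they form a convex set whose closure contains every point mass, by full support. Both maxima are continuous in the belief, so they agree everywhere. Lemma~\ref{lem:cutoff} gives (R2).
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
The case $x_L=x_H$ is immediate. Otherwise, $\psi(\cdot,\mu)$ is continuous and strictly increasing, and $\psi(x_L,\mu)\le0$. By (R1), the derivative of profit with respect to $G(x)$ is $-\psi(x,\mu)$. Together with continuity at $x_H$, this gives strict concavity and the stated maximizer. The maximizer is unique, so it is continuous by the maximum theorem.

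Condition (R2) clearly implies that the interval contains an optimal cutoff for every belief. For the converse, fix $z$ and consider $\Pi(G^{-1}(\gamma),\mu)-\Pi(z,\mu)$. It is continuous, concave in $\gamma$, and affine in $\mu$, on a product of compact convex sets. Its max--min therefore equals its min--max \citep{Si}. The latter is nonnegative, which gives (R2). Finally, if the maximizer at $\mu$ is optimal at $\nu$, uniqueness makes it the maximizer at $\nu$. So the rule is consistent.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cs} and~\ref{thm:ts}]
Take $\lambda=0$ and $\lambda=1$, respectively. Sufficiency follows from Lemmas~\ref{lem:suff} and~\ref{lem:info}. Necessity follows from Lemmas~\ref{lem:info} and~\ref{lem:nec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The cutoff $x^*(\omega)$ is the unique optimum in state $\omega$, so it is continuous and attains its extremes. In every state, profit is strictly increasing below $\underline x>0$ and strictly decreasing above $\overline x$. Thus all optimal cutoffs lie in $[\underline x,\overline x]$, and this interval satisfies (R2). An optimal $x<\bar\theta$ solves $N(x,\mu)=0$, so its markup is $rv_\theta>0$. If $\underline x=\overline x$, information has no effect on expected surplus and the conditions are vacuous. Assume $\underline x<\overline x$.

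On $[\underline x,\overline x)$ we have $N(\cdot,\omega_1)\ge0>N(\cdot,\omega_2)$ and $v_\theta>0$. The system defining $(\kappa,\xi)$ is therefore nonsingular there, and its solution is continuously differentiable. If $\kappa>0$ and
\begin{equation}\label{eq:explicit}
w>0,\qquad w'=-\xi w,\qquad G'=\frac fw,\qquad y=\frac{Q}{w\kappa},
\end{equation}
then differentiation gives
\begin{equation}\label{eq:slope}
(y-\lambda G)'=-\frac{f}{w\kappa^2}\bigl[\kappa+\lambda\kappa^2+r(\kappa'-\xi\kappa)\bigr].
\end{equation}

Suppose the stated conditions hold. Define $w$, $G$, and $y$ by \eqref{eq:explicit} with $w(\underline x)=1$, and put $k=-N(\underline x,\cdot)\ge0$. The function $1/y$ is bounded on $(\underline x,x]$ for $x<\overline x$. By \eqref{eq:span}, $(wN)_\theta=Qv_\theta/y$. So $\psi=wN$, and (R1) follows from $\Pi_x=-fN$. Since $\psi(\cdot,\omega_1)$ is positive and increasing on $(\underline x,\overline x)$ and profit is bounded, $G$ extends continuously to $\overline x$. By \eqref{eq:slope}, $y-\lambda G$ is nonincreasing, and the theorems apply.

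Conversely, take a representation with $y-\lambda G$ nonincreasing. Its interval contains $[\underline x,\overline x]$. On $(\underline x,\overline x)$ we have $\psi\dd G=Nf\dd\theta$ in every state, and $\psi(\cdot,\omega_1)>0$ by Lemma~\ref{lem:cutoff}. Put $w=\psi(\cdot,\omega_1)/N(\cdot,\omega_1)$, which is positive and locally Lipschitz. Then $G'=f/w$, and so $\psi=wN$ in every state. Differentiating \eqref{eq:psi} gives, for each $\omega$ and almost every $\theta$,
\[
N_\theta=\frac{Q}{wy}\,v_\theta-\frac{w'}{w}\,N .
\]
The states $\omega_1$ and $\omega_2$ show that $\kappa=Q/(wy)$ and $\xi=-w'/w$ almost everywhere. By continuity, \eqref{eq:span} holds everywhere and in every state, and $w'=-\xi w$ everywhere. Because $y$ is locally bounded, $\kappa>0$. The continuously differentiable function $Q/(w\kappa)-\lambda G$ agrees almost everywhere with a nonincreasing function, so it is nonincreasing. Now \eqref{eq:slope} gives \eqref{eq:test}.
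\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Here $\Pi=a(x-\tau)Q$. In any representation $\psi=a\Phi-k$, where $\Phi(\theta)=\int_{x_L}^\theta Q/y\dd z$. Write $u(\theta)=\int_\theta^{\bar\theta}Q\dd z$.

For necessity, take a representation with $y$ nonincreasing. Condition (R1) reads
\begin{equation}\label{eq:aff}
Q\dd x-(x-\tau)\dd F=-(\Phi-k/a)\dd G .
\end{equation}
Since no cutoff is optimal in every state, $\tau$ is not constant. Nor is $F$ constant on $[x_L,x_H]$, as $x_H$ would then always be optimal. Subtracting \eqref{eq:aff} for two states with different $\tau$ shows that $\mathrm dF$ is a positive multiple of $\mathrm dG$. Replacing $(G,y,k)$ by $(\alpha G,\alpha y,k/\alpha)$ with $\alpha>0$ preserves a representation, so we may assume $\mathrm dG=\mathrm dF$.

Fix any state and put $\rho(x)=x-\tau-\Phi(x)+k/a$. Then $Q\dd x=\rho\dd F$ on $[x_L,x_H)$, and $\rho$ is locally Lipschitz there. The identity implies $\rho\ge0$. If $\rho(x_0)=0$, then $\rho(x)\le K(x-x_0)$ just to the right of $x_0$ for some $K>0$, and $F$ would have infinite mass. So $\rho>0$, and $f=Q/\rho$ is a positive continuous density. Moreover,
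\[
\varphi=x-\rho=\Phi+\tau-k/a .
\]
This gives $\varphi(x_L)\le\tau$ in every state. As a function of $u$, the virtual type is an integral of $-1/y$, which is negative and nondecreasing in $u$. This proves (ii).

For sufficiency, write $\varphi=\Gamma(u)$, and let $\Gamma'_+$ be the right derivative. Set $G=F$, $y=-1/\Gamma'_+(u)$, and $k=a[\tau-\varphi(x_L)]$. Then $y$ is positive and nonincreasing, $k\ge0$, and $\psi=a(\varphi-\tau)$. Condition (R1) follows by differentiating $\Pi$, and (R2) follows from Lemma~\ref{lem:cutoff}. Apply Theorem~\ref{thm:cs}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
The theorems provide a representation, and we may assume $x_L<x_H$. Both \eqref{eq:psi} and (R1) remain valid when $\omega$ is replaced by a finitely supported signed measure $\nu$.

(i) Given three states, choose $\nu\ne0$ supported on them with $k(\nu)=0$ and $B(x_L)=0$, where $B=v(\cdot,\nu)-c(\nu)$. Write $\psi=\psi(\cdot,\nu)$. Since $\Pi(\cdot,\nu)=QB$,
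\[
\mathrm dB=\frac{B\dd F-\psi\dd G}{Q},
\qquad
\mathrm d\psi=\frac{B\dd F-\psi\dd G}{y}.
\]
For $x<x_H$, both $1/Q$ and $1/y$ are bounded on $(x_L,x]$. So $\zeta=|B|+|\psi|$ satisfies $\zeta(t)\le K\int_{x_L}^t\zeta\dd(F+G)$ there, for some constant $K$. Gronwall's inequality in the continuous, strictly increasing variable $F+G$ gives $\zeta=0$. Hence $B=0$ on $[x_L,x_H]$, and any three margins are linearly dependent.

(ii) Since the points $(a,b)$ are not collinear, there are $\nu_1$ and $\nu_2$ under which $(a,b,1)$ integrates to $(0,1,0)$ and $(0,0,1)$, respectively. Each $\psi(\cdot,\nu_i)$ is constant, while $\Pi(\cdot,\nu_1)=Q$ and $\Pi(\cdot,\nu_2)=-C(Q)$. By (R1), both $Q$ and $C(Q)$ are affine functions of $G$ on $[x_L,x_H]$. If $Q$ is constant there, the claim is trivial. Otherwise, eliminating $G$ proves it.
\end{proof}

\subsection{Verification of the Examples}

\begin{proof}[Verification of Example~\ref{ex:bend}]
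The function $N=2\theta-1+\omega(3\theta^2-2\theta)$ is convex in $\theta$, negative at zero, and positive at one. So Corollary~\ref{cor:smooth} applies. Put $z=(1-\theta)/\theta$. The zero of $N$ satisfies
\[
\omega=\frac{1-z^2}{2z-1},\qquad z\in(1/2,1],
\]
so $z$ at the optimum decreases with $\omega$. Solving \eqref{eq:span} gives $\kappa=2(1-z+z^2)>0$ and $r\xi=2z^2$. Since $rz'=-z(1+z)$, the left side of \eqref{eq:test} equals
\[
2(1-2z^2-2z^4)\quad\text{if }\lambda=0,
\qquad
2(3-4z+4z^2-4z^3)\quad\text{if }\lambda=1.
\]
Both expressions decrease in $z>0$. Their positive roots are $z_C=\sqrt{(\sqrt3-1)/2}\approx0.6050$ and $z_T\approx0.8557$. The test therefore holds on the whole range exactly when it holds at the cutoff of $\omega_1$. Substituting the roots into the formula for $\omega$ gives $\omega_C$ and $\omega_T$.

At any belief, values have the same form, with $\omega$ replaced by its mean. The slope of the virtual value with respect to willingness to pay is $N_\theta/v_\theta=3-(1+2\omega)/(1+2\omega\theta)$, which is nondecreasing in $\theta$.
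\end{proof}

\begin{proof}[Verification of Example~\ref{ex:quad}]
With inverse demand $\alpha-aq$, optimal output is $q=\alpha/[2(a+1)]$. Consumer surplus is $aq^2/2$, and profit is $(a+1)q^2$. The two states give outputs $22\delta$ and $19\delta$, and every belief gives an output between them. The prior has $(\alpha,a)=(120\delta,2)$ and output $20\delta$. Disclosure changes expected consumer surplus from $400\delta^2$ to $391.75\delta^2$, and expected profit from $1200\delta^2$ to $1206\delta^2$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:power}]
We have $C_q(0,\omega)=0$ and $C_{qq}=\omega(\omega-1)q(1-q)^{\omega-2}\ge0$. Substitution gives $N=2\theta^\omega-1$, so $x^*(\omega)=2^{-1/\omega}$. Identity~\eqref{eq:span} holds in every state with $\kappa=2$ and $\xi=0$. Condition~\eqref{eq:test} then holds for both values of $\lambda$, and Corollary~\ref{cor:smooth} applies.
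\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem[Blackwell(1953)]{B}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

\bibitem[Farboodi, Haghpanah, and Shourideh(2025)]{FHS}
Farboodi, M., N. Haghpanah, and A. Shourideh (2025). Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641, version of February 2025.

\bibitem[Finocchiaro and Frongillo(2018)]{FF}
Finocchiaro, J. and R. Frongillo (2018). Convex elicitation of continuous properties. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Ivanov(2024)]{I}
Ivanov, M. (2024). Uncertain costs, information design, and total surplus. Working paper.

\bibitem[Kolotilin(2018)]{Ko}
Kolotilin, A. (2018). Optimal information disclosure: A linear programming approach. \emph{Theoretical Economics} 13, 607--635.

\bibitem[Kolotilin, Corrao, and Wolitzky(2023)]{KCW}
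Kolotilin, A., R. Corrao, and A. Wolitzky (2023). Persuasion and matching: Optimal productive transport. arXiv:2311.02889.

\bibitem[Kuwahara(2026)]{K}
Kuwahara, K. (2026). When public information helps consumers. arXiv:2601.04942.

\bibitem[Lambert, Pennock, and Shoham(2008)]{LPS}
Lambert, N., D. Pennock, and Y. Shoham (2008). Eliciting properties of probability distributions. \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

\bibitem[Myerson(1981)]{M}
Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.

\bibitem[Osband(1985)]{O}
Osband, K. (1985). \emph{Providing Incentives for Better Cost Forecasting}. Ph.D. thesis, University of California, Berkeley.

\bibitem[Schlee(1996)]{S}
Schlee, E. (1996). The value of information about product quality. \emph{RAND Journal of Economics} 27, 803--815.

\bibitem[Sion(1958)]{Si}
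Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.

\bibitem[Steinwart et~al.(2014)]{SPWZ}
Steinwart, I., C. Pasin, R. Williamson, and S. Zhang (2014). Elicitation and identification of properties. \emph{Conference on Learning Theory}, JMLR Workshop and Conference Proceedings 35.

\bibitem[Weyl and Fabinger(2013)]{WF}
Weyl, E. G. and M. Fabinger (2013). Pass-through as an economic tool: Principles of incidence under imperfect competition. \emph{Journal of Political Economy} 121, 528--583.

\end{thebibliography}

\end{document}
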